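# Existence and cost of variate generation schemes for singular residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that variates from $\lambda\varphi+(1-\lambda)Q$ are available, where $\lambda$ and the nonatomic law $\varphi$ are known. We ask whether an exact variate from $Q$ can be generated when $Q$ is carried by a $\varphi$-null set whose location is unknown. For classes of laws $Q$ that are closed under conditioning, we give a necessary and sufficient condition. When $\varphi$ has a positive density in the plane, the condition holds for laws on unknown algebraic curves and fails for laws on graphs of unknown entire functions. If the class is also convex and is an analytic set, then either a single null set carries all of its members, or the number $T$ of inputs used by any scheme satisfies $E\sqrt T=\infty$. We find the best constant in the $n^{-1/2}$ tail of $T$ at laws satisfying a finite-order condition, such as those on one algebraic curve.

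*Keywords:* Random variate generation; Splitting; Bernoulli factory; Singular measures

## 1. Introduction

A black box tosses a hidden fair coin each time it is called. On heads it returns a uniform number from $(0,1)$. On tails it returns a draw from a discrete distribution $Q$ on $(0,1)$, whose atoms and weights are unknown. Can you produce one exact draw from $Q$ with finitely many calls?

A value that appears twice must have come from $Q$, but the first repeated value is biased towards heavy atoms. Nor can you return the first value that came from $Q$, since a value seen only once might be a very light atom.

The question is an instance of a problem of Henderson and Glynn [7]. Motivated by regenerative simulation, they asked when variates from $P=\lambda\varphi+(1-\lambda)Q$ can be converted into variates from $Q$. They proved that this is impossible for two classes of absolutely continuous laws. Apart from coins, their one positive example has the support of $Q$ disjoint from that of $\varphi$, so that rejection applies. The black box above differs from that example in one essential respect: $Q$ is still singular with respect to $\varphi$, but we are not told where it lives.

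Most related work concerns Bernoulli factories [2,9,10,15], their extensions to dice and to finitely many coins [13,17], and their use for Markov chains whose regenerations can be observed [4,11]. Yan et al. [18] allow an unknown countable support, and sample from the normalized powers of a discrete law. These results do not address the removal of a diffuse component from a law of unknown support, and we know of no earlier treatment of that question.

Section 2 states the problem for nonatomic $\varphi$. Section 3 solves it for every class of laws $Q$ that is closed under conditioning. A scheme exists if and only if there are countably many events, each involving finitely many observations and each null under $\varphi$, such that every $Q$ in the class gives one of them positive probability. Section 4 treats the cost for classes that are also convex and analytic. Unless rejection applies, $m$ outputs require at least of the order of $m^2$ inputs. Section 5 considers regeneration and returns to the black box, whose cost is governed by the entropy of $Q$.

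## 2. Residual distributions

The splitting technique [3,16] writes a transition law of a Markov chain, possibly over several steps, as

$$P=\lambda\varphi+\rho Q,\qquad \rho=1-\lambda. \tag{1}$$

Transitions drawn from $\varphi$ give regenerations. To simulate the split chain one also needs variates from the *residual* $Q$, while a simulator supplies only variates from $P$.

Throughout, $S$ is a Polish space, $\varphi$ is a known nonatomic probability measure on $S$, and $\lambda\in(0,1)$ is known. The residual belongs to a known nonempty class $\mathscr Q$ of probability measures on $S$. A Borel set $A$ *carries* $Q$ if $Q(A)=1$. Powers of measures denote product measures.

We use the model of computation of [7]. Under $\Pr_\mu$, the observations $X_1,X_2,\ldots$ are i.i.d. with law $\mu$, and $U_1,U_2,\ldots$ is an independent sequence of i.i.d. uniform random variables. Let $\mathscr F_n=\sigma((X_i,U_i):i\le n)$. Once $Q$ is fixed, $\Pr$ and $E$ refer to the input law $P$ in (1).

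**Definition 1.** An *$m$-scheme* for $\mathscr Q$ is a stopping time $T\ge1$ together with an $\mathscr F_T$-measurable $Z\in S^m$ such that, for every $Q\in\mathscr Q$, we have $\Pr(T<\infty)=1$ and $Z$ has law $Q^m$. A *scheme* is a 1-scheme.

The cost $T$ counts input variates only. It need not be finite for input laws outside the prescribed class.

**Definition 2.** The class $\mathscr Q$ is *hereditary* if $Q(\cdot\mid B)\in\mathscr Q$ whenever $Q\in\mathscr Q$ and $Q(B)>0$.

Any class specified only by the kind of set that carries $Q$ is hereditary. So is the class of all laws with a density.

**Definition 3.** The class $\mathscr Q$ is *detectable* if there are Borel sets $N_r\subseteq S^r$, $r\ge1$, with $\varphi^r(N_r)=0$, such that each $Q\in\mathscr Q$ has $Q^r(N_r)>0$ for some $r$. Given such sets, $Q$ has *finite order* if $Q^r(N_r)=1$ for some $r$.

## 3. An existence criterion

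Detectability asks for very little. A sample from $Q$ need only have some chance, however small, of showing that it did not come from $\varphi$. Nevertheless, this is enough for exact generation.

**Theorem 1.** *A hereditary class $\mathscr Q$ admits a scheme if and only if it is detectable.*

**Proof.** *Necessity.* If $\mathscr Q=\{\delta_y\}$, take $N_1=\{y\}$. Otherwise heredity provides $Q_1,Q_2\in\mathscr Q$ and a Borel set $B$ with $Q_1(B)=Q_2(B^c)=1$. We begin with a change of measure, as in [7]. Since $\varphi^n\le\lambda^{-n}(\lambda\varphi+\rho Q_i)^n$ for $i=1,2$, any scheme satisfies

$$\Pr\nolimits_\varphi(T=n,\ Z\notin B)=\Pr\nolimits_\varphi(T=n,\ Z\in B)=0 .$$

Let $D_n$ be the Borel set of inputs $x\in S^n$ on which the scheme stops at time $n$ with positive probability over the $U_i$. We have shown that $\varphi^n(D_n)=0$.

For nonempty $I\subseteq\{1,\ldots,n\}$, let $D_{n,I}$ consist of those $y\in S^I$ at which the section of $D_n$ has positive $\varphi^{I^c}$-measure. When $I^c$ is empty, this means $D_n$ itself. By Fubini's theorem, $\varphi^I(D_{n,I})=0$.

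Now let $Q\in\mathscr Q$. The scheme terminates, so $P^n(D_n)>0$ for some $n$. Expanding the product gives $(Q^I\otimes\varphi^{I^c})(D_n)>0$ for some $I$, which must be nonempty. Hence $Q^I(D_{n,I})>0$. We may therefore take $N_r$ to be the union of the countably many sets $D_{n,I}$ with $|I|=r$.

*Sufficiency, Step 1: certificates.* Given the sets $N_r$, put $N_{r,r}=N_r$ and, for $k=r,\ldots,1$,

$$N_{r,k-1}=\bigl\{y\in S^{k-1}:\ \varphi\{x:(y,x)\in N_{r,k}\}>0\bigr\}.$$

Here $S^0$ consists of the empty tuple. By Fubini's theorem these sets are Borel, $\varphi^k(N_{r,k})=0$, and $N_{r,0}=\emptyset$.

Say that $y\in S^{k-1}$ *certifies* $x$ if, for some $r\ge k$, we have $(y,x)\in N_{r,k}$ and $y\notin N_{r,k-1}$. For a finite list $y$, let $C(y)$ be the set of points certified by some tuple of entries of $y$. The entries must have distinct indices but may be taken in any order, and the empty tuple is allowed. The relation $x\in C(y)$ is Borel, and it has three properties.

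1. $\varphi(C(y))=0$ for every list $y$.
2. $C(y)$ is unchanged when $y$ is permuted, and can only grow when entries are added.
3. If $(x_1,\ldots,x_r)\in N_r$, then $x_k\in C(x_1,\ldots,x_{k-1})$ for some $k\le r$.

The first two follow from the definition. For the third, take the least $k$ with $(x_1,\ldots,x_k)\in N_{r,k}$.

Fix $Q\in\mathscr Q$ and set

$$A=\{x:\ \Pr(x\in C(X_1,\ldots,X_k))>0\text{ for some }k\ge0\}.$$

Property 1 and Fubini's theorem give $\varphi(A)=0$. We claim that $Q(A)=1$. If not, then $Q'=Q(\cdot\mid A^c)$ belongs to $\mathscr Q$, so $(Q')^r(N_r)>0$ for some $r$. By property 3, for some $k$ the set $\{x_k\in C(x_1,\ldots,x_{k-1})\}$ has positive $(Q')^k$-measure. Since $Q'\ll P$, it also has positive $(P^{k-1}\otimes Q')$-measure. This gives $Q'(A)>0$, a contradiction.

In particular, *every member of a detectable hereditary class is singular with respect to $\varphi$.* By considering independent blocks of observations, we see that each $x\in A$ is almost surely certified eventually. Dominated convergence then gives

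$$M_n:=\int\Pr\bigl(x\notin C(X_1,\ldots,X_{n-1})\bigr)\,Q(dx)\longrightarrow0. \tag{2}$$

*Step 2: weights.* For $x\in S^n$, let $x^{(i)}$ be $x$ with its $i$th entry deleted. Define $R_0=0$ and

$$R_n(x,\cdot)=\frac1{\rho n}\sum_{i=1}^n \mathbf 1\{x_i\in C(x^{(i)})\}\,\delta_{x_i}.$$

Write $|W|$ for the total mass of a measure $W$, and $X=(X_1,\ldots,X_n)$. By property 1,

$$ER_n(X,B)=\rho^{-1}\Pr\bigl(X_n\in B\cap C(X^{(n)})\bigr)\le Q(B),\qquad E|R_n(X,\cdot)|=1-M_n. \tag{3}$$

For a kernel $W$ on $S^{n-1}$, define a kernel on $S^n$ by $\overline W(x,\cdot)=n^{-1}\sum_{j=1}^nW(x^{(j)},\cdot)$. Each entry of $x$ occurs in $n-1$ of the lists $x^{(j)}$, so property 2 gives $\overline R_{n-1}\le R_n$.

The mass of $R_n$ may exceed one, so we truncate it. Put $W_0=0$ and

$$W_n=\overline W_{n-1}+\theta_n\,(R_n-\overline W_{n-1}),$$

where $\theta_n(x)=1$ if $|R_n|\le1$, and $\theta_n(x)=(1-|\overline W_{n-1}|)/(|R_n|-|\overline W_{n-1}|)$ otherwise. If $W_{n-1}\le R_{n-1}$ and $|W_{n-1}|\le1$, then $\overline W_{n-1}\le R_n$ and $|\overline W_{n-1}|\le1$, so $\theta_n\in[0,1]$. By induction, $W_n$ is symmetric in $x$ and

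$$\overline W_{n-1}\le W_n\le R_n,\qquad |W_n|=\min(1,|R_n|). \tag{4}$$

*Step 3: the scheme.* By (4),

$$H_n=\frac{W_n-\overline W_{n-1}}{1-|\overline W_{n-1}|}$$

is a symmetric subprobability kernel, where $0/0$ is read as $0$. If the scheme has not stopped before time $n$, it uses $U_n$ to stop and return a value in $B$ with probability $H_n(X,B)$. With the remaining probability it continues. This rule does not depend on $Q$.

Let $V_n(x,B)$ be the probability that $T\le n$ and $Z\in B$ when the first $n$ inputs are $x$. Then $V_0=0$ and

$$V_n(x,\cdot)=V_{n-1}(x^{(n)},\cdot)+\bigl(1-|V_{n-1}(x^{(n)},\cdot)|\bigr)H_n(x,\cdot).$$

The average of $V_n$ over all permutations of $x$ is $W_n$. Indeed, if this holds for $n-1$, then by the symmetry of $H_n$ the right-hand side averages to $\overline W_{n-1}+(1-|\overline W_{n-1}|)H_n=W_n$. The inputs are exchangeable, so (3) and (4) yield

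$$\Pr(T\le n,\ Z\in B)\le Q(B),\qquad \Pr(T>n)=E\Bigl(1-\frac{K_n}{\rho n}\Bigr)^+, \tag{5}$$

where $K_n$ is the number of $i\le n$ with $X_i\in C(X^{(i)})$.

Let $L_n$ be the number of $i\le n$ with $X_i\in A$, which is Binomial$(n,\rho)$. Property 1 gives $K_n\le L_n$ a.s., and (3) gives $E(L_n-K_n)=\rho nM_n$. Hence

$$b_n\le\Pr(T>n)\le b_n+M_n,\qquad b_n:=\frac{E|L_n-\rho n|}{2\rho n}. \tag{6}$$

The variance bound, and the central limit theorem with uniform integrability, give

$$b_n\le\frac12\sqrt{\frac{\lambda}{\rho n}},\qquad b_n\sim\sqrt{\frac{\lambda}{2\pi\rho n}}. \tag{7}$$

By (2), (6) and (7), $T$ is finite a.s. By (5), the law of $Z$ is a probability measure bounded above by $Q$, and so it equals $Q$. $\square$

**Remark 1.** Suppose that $Q^r(N_r)=1$. Almost surely, any $r$ observations in $A$ form a tuple in $N_r$, and so include one that is certified by the others. Thus $L_n-K_n\le r-1$ a.s., and $M_n\le(r-1)/(\rho n)$.

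**Remark 2.** Several ingredients have precedents. Giving each success a capacity proportional to $1/\rho$ and filling it greedily is the principle behind extra head schemes [8,12], which also have $n^{-1/2}$ tails in one dimension. There the successes are visible, and the difficulty lies in preserving the law of the whole sequence. Here they are revealed after delays that depend on their values, and a failure may never be confirmed. Averaging over deleted observations is the consistency device of [10,15]. Exact linear dependence is used to certify inliers in [6].

The class of all laws with a density is hereditary. When it contains $\varphi$ it is not detectable, which recovers Theorem 1 of [7]. The next two examples consist entirely of singular laws.

**Example 1.** Let $\varphi$ have a density on $\mathbb R^d$. Let $\mathscr Q_{\rm alg}$ consist of all laws carried by a countable union of zero sets of nonzero polynomials. For each degree $j\ge1$, put $r=\binom{d+j}{d}$, and let $N_r$ be the set of $r$-tuples on which some nonzero polynomial of degree at most $j$ vanishes. Take the other $N_r$ to be empty.

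Each nonempty $N_r$ is the zero set of an $r\times r$ determinant of monomials. The determinant is not identically zero, because the monomials are linearly independent. Thus $N_r$ is null and $\mathscr Q_{\rm alg}$ is detectable. A single scheme serves the whole class, with no bound on the number of polynomials or on their degrees. Every law carried by one such zero set has finite order.

**Example 2.** Let $\varphi$ have a positive density on $\mathbb R^2$, and let $\mathscr Q$ consist of all laws carried by the graph of a real entire function. Put $g(t)=\sum_{j\ge0}\xi_jt^j/j!$ with independent standard normal $\xi_j$. Let $Q_g$ be the image of the standard normal law under $t\mapsto(t,g(t))$.

For distinct $t_1,\ldots,t_r$, the Gaussian vector $(g(t_1),\ldots,g(t_r))$ is nondegenerate, by the Vandermonde determinant. The mean of the random measure $Q_g^r$ is therefore absolutely continuous with respect to $\varphi^r$. For any null sets $N_r$, almost every $g$ has $Q_g^r(N_r)=0$ for all $r$. So this hereditary class admits no scheme.

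## 4. The cost of a scheme

The scheme above has infinite expected cost, and one might hope to do better. For convex classes, the answer depends on a single number,

$$\beta=\min\{\varphi(B):\ B\text{ is Borel and carries every }Q\in\mathscr Q\}.$$

The minimum is attained, by intersecting a minimizing sequence. The disjoint-support example of [7] has $\beta=0$, while any class containing all point masses has $\beta=1$.

We call $\mathscr Q$ *analytic* if it is an analytic (Souslin) set in the weak topology. Every Borel class is analytic. So is $\mathscr Q_{\rm alg}$, since it is the projection of the Borel set of pairs $(Q,(g_j))$, with nonzero polynomials $g_j$, such that $Q(\bigcup_j\{g_j=0\})=1$.

We use the following duality theorem for the modulus of Fuglede [5]. It is the case $p=2$ of formula (1.4) and Theorem 5.1 in [1].

**Theorem 2** (Ambrosio, Di Marino and Savaré [1]). *For an analytic class $\mathscr Q$,*

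$$\inf\Bigl\{\int g^2d\varphi:\ g\ge0\text{ Borel},\ \int g\,dQ\ge1\text{ for all }Q\in\mathscr Q\Bigr\}=\sup_f\Bigl(\int f^2d\varphi\Bigr)^{-1}.$$

*The supremum is over those densities $f\in L^2(\varphi)$ for which $f\varphi$ is the mean of a random element of $\mathscr Q$. An empty supremum is zero.*

Random elements of this kind matter because a mixture of many of them looks, for a long time, like extra noise. A scheme must keep waiting in case that apparent noise is part of the residual.

**Lemma 3.** *Let $(Z,T)$ be an $m$-scheme for a convex hereditary class $\mathscr Q$. Let $D$ be a random element of $\mathscr Q$ with mean $\nu\ll\varphi$. For $Q\in\mathscr Q$ and $\varepsilon\in(0,1)$, set $\mu=\lambda\varphi+\rho(1-\varepsilon)Q+\rho\varepsilon\nu$. Then*

$$\Pr\nolimits_\mu(T<\infty)\le(1-\varepsilon)^m.$$

**Proof.** The first coordinate of $Z$ gives a scheme. By Theorem 1 and Step 1 of its proof, $Q$ is carried by a $\varphi$-null set $A$. Let $D_1,\ldots,D_k$ be independent copies of $D$, and put

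$$Q_k=(1-\varepsilon)Q+\frac\varepsilon k\sum_{j=1}^kD_j .$$

Almost surely $Q_k\in\mathscr Q$, and $Q_k(A)=1-\varepsilon$ because $\nu(A)=0$. With residual $Q_k$, the event $\{Z\in A^m\}$ therefore has probability $(1-\varepsilon)^m$.

Generate $n$ observations from $\lambda\varphi+\rho Q_k$ by first choosing, for each of them, one of the components $\varphi,Q,D_1,\ldots,D_k$. With probability at least $1-n^2/k$, no $D_j$ is chosen twice. Given such choices, and after averaging over the $D_j$, the observations are independent with laws $\varphi$, $Q$ or $\nu$, as chosen. Their unconditional law is thus within $n^2/k$ of $\mu^n$ in total variation. Letting $k\to\infty$ gives

$$\Pr\nolimits_\mu(T\le n,\ Z\in A^m)\le(1-\varepsilon)^m.$$

Also $\Pr_\mu(T\le n,\ Z\notin A^m)=0$, since $\mu\ll\lambda\varphi+\rho Q$. Now let $n\to\infty$. $\square$

**Theorem 4.** *Let $\mathscr Q$ be hereditary, convex and analytic, and put*

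$$\kappa=\sqrt{\frac{\lambda\beta}{2\pi\rho(\rho+\lambda\beta)}}.$$

(a) *If $\beta=0$, there is a scheme for which $T$ is geometric with mean $1/\rho$.*

(b) *Suppose that $\beta>0$. For each $\kappa'\in(0,\kappa)$ there is an $s_0>0$ such that, for every $m$, every $m$-scheme and every $Q\in\mathscr Q$,*

$$Ee^{-sT}\le\exp\bigl(-\kappa'm\sqrt{\pi s}\bigr),\qquad 0<s<s_0. \tag{8}$$

*In particular, at every $Q\in\mathscr Q$, every scheme has $E\sqrt T=\infty$ and $\limsup_n\sqrt n\,\Pr(T>n)\ge\kappa$.*

(c) *If $\beta>0$ and $\mathscr Q$ is detectable, there is a scheme with $\sqrt n\,\Pr(T>n)\to\kappa$ at every $Q\in\mathscr Q$ of finite order.*

**Proof.** Let $B$ carry every member of $\mathscr Q$, with $\varphi(B)=\beta$. For (a), return the first observation in $B$.

For (b), suppose that $\int g\,dQ\ge1$ for all $Q\in\mathscr Q$. No $Q\in\mathscr Q$ charges $\{g<1\}$, since conditioning on that set would violate the constraint. Hence $\int g^2d\varphi\ge\varphi(g\ge1)\ge\beta$. Given $\delta>0$, Theorem 2 now provides a random $D\in\mathscr Q$ with mean $\nu=f\varphi$ and $\int f^2d\varphi<\beta^{-1}+\delta$.

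We may take $f$ to be bounded. To see this, let $F=\{f\le a\}$, reweight the law of $D$ by $D(F)/\nu(F)$, and replace $D$ by $D(\cdot\mid F)$. The new mean has density $f\mathbf 1_F/\nu(F)$, which satisfies the same strict inequality for large $a$.

Fix an $m$-scheme and $Q\in\mathscr Q$, and take $A$ and $\mu$ as in Lemma 3 and its proof. Then $d\mu/dP=1+\varepsilon h$, where $h=-1$ on $A$ and $h=\rho f/\lambda$ off $A$. The function $h$ is bounded, $\int h\,dP=0$, and

$$v:=\int h^2dP=\rho+\frac{\rho^2}\lambda\int f^2d\varphi<\frac1{2\pi\kappa^2}+\frac{\rho^2\delta}\lambda .$$

Choose $\delta$ so small that the right-hand side is less than $1/(2\pi\kappa'^2)$. Define

$$c_\varepsilon=\int\frac{dP}{1+\varepsilon h}=\frac{\rho}{1-\varepsilon}+\lambda\int\frac{d\varphi}{1+\varepsilon\rho f/\lambda}=1+v\varepsilon^2+O(\varepsilon^3).$$

This quantity does not depend on $Q$, on $m$ or on the scheme.

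Let $\mu'$ have density $1/(c_\varepsilon(1+\varepsilon h))$ with respect to $P$. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $X_1,\ldots,X_T$ under $\mu$ and $\mu'$, relative to $P$. Then $\Lambda\Lambda'=c_\varepsilon^{-T}$. Summing over the values of $T$ gives $E\Lambda=\Pr_\mu(T<\infty)$ and $E\Lambda'=\Pr_{\mu'}(T<\infty)\le1$. By the Cauchy–Schwarz inequality and Lemma 3,

$$Ec_\varepsilon^{-T/2}\le(E\Lambda\;E\Lambda')^{1/2}\le(1-\varepsilon)^{m/2}\le e^{-m\varepsilon/2}.$$

By continuity, every small $s>0$ equals $\frac12\log c_\varepsilon$ for some $\varepsilon\sim\sqrt{2s/v}$. Since $1/\sqrt{2v}>\kappa'\sqrt\pi$, this proves (8).

For $m=1$ it follows that

$$\liminf_{s\downarrow0}\frac{1-Ee^{-sT}}{\sqrt{\pi s}}\ge\kappa. \tag{9}$$

The ratio $(1-e^{-sT})/\sqrt s$ is at most $\sqrt T$ and tends to zero. If $E\sqrt T$ were finite, dominated convergence would contradict (9). Moreover,

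$$1-Ee^{-sT}=s\int_0^\infty e^{-st}\Pr(T>t)\,dt,\qquad s\int_0^\infty e^{-st}t^{-1/2}dt=\sqrt{\pi s}. \tag{10}$$

So the left-hand side of (9) is at most $\limsup_n\sqrt n\Pr(T>n)$. This completes (b).

For (c), discard the observations outside $B$, and put $\gamma=P(B)=\rho+\lambda\beta$. The retained observations are i.i.d. with law

$$(\lambda\beta/\gamma)\,\varphi(\cdot\mid B)+(\rho/\gamma)\,Q.$$

The sets $N_r$ remain null for the powers of $\varphi(\cdot\mid B)$, so we may apply the scheme of Theorem 1 to these observations. Let $T'$ be the number that it uses. If $Q$ has finite order, then (6), (7) and Remark 1 give $\Pr(T'>j)\sim\sqrt{\lambda\beta/(2\pi\rho j)}$.

The number $J_n$ retained among the first $n$ inputs is Binomial$(n,\gamma)$ and is independent of $T'$. Fixed deviations of $J_n/n$ from $\gamma$ have exponentially small probability. Therefore

$$\Pr(T>n)=\Pr(T'>J_n)\sim\sqrt{\lambda\beta/(2\pi\rho\gamma n)}=\kappa/\sqrt n.\qquad\square$$

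A simulation needs many residual variates, and it might try to share inputs among them. Asymptotically this gains nothing, in the following sense.

**Corollary 5.** *Let $\mathscr Q$ be as in Theorem 4, with $\beta>0$, and let $T_m$ be the cost of an $m$-scheme for each $m$. For every $Q\in\mathscr Q$ and all $s,a>0$,*

$$\limsup_{m\to\infty}Ee^{-sT_m/m^2}\le e^{-\kappa\sqrt{\pi s}},\qquad \limsup_{m\to\infty}\Pr(T_m\le am^2)\le e^{-\pi\kappa^2/(4a)}.$$

*If $Q$ has finite order, then $m$ independent runs of the scheme in Theorem 4(c) attain the first bound in the limit.*

**Proof.** The first bound follows from (8) at $s/m^2$, on letting $\kappa'\uparrow\kappa$. The second follows from $\Pr(T_m\le am^2)\le e^{sa}Ee^{-sT_m/m^2}$ with $s=\pi\kappa^2/(4a^2)$. For independent runs, (10) gives $Ee^{-sT_m/m^2}=(1-(\kappa+o(1))\sqrt{\pi s}/m)^m$. $\square$

## 5. Discussion

Hereditary, convex and analytic classes thus fall into three groups. If $\beta=0$, rejection works. If $\beta>0$ and the class is detectable, schemes exist but all have $E\sqrt T=\infty$. Otherwise there is no scheme. Henderson and Glynn [7] expected that a scheme would require severe restrictions on the class, and doubted that a practical one exists. The middle group shows that existence extends to some very large classes, while Theorem 4 supports their doubt.

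What does this mean for regeneration? Suppose that a one-step kernel has the form $P(x,\cdot)=\lambda\varphi+\rho Q(x,\cdot)$ for all $x$, with every $Q(x,\cdot)$ in one detectable hereditary class. Suppose also that we can sample $\varphi$ and restart the simulator from any visited state. Theorem 1 then lets us simulate the split chain. It also lets us sample the stationary law $\sum_{j\ge0}\lambda\rho^j\varphi Q^j$ exactly, as in the multigamma coupler [14]. (In this formula $Q^j$ is the iterated kernel.) We make no such claim for kernels whose residuals overlap $\varphi$.

The second splitting method in [7] marks a transition after it has been generated. In our setting, a *marking rule* is an a.s. finite stopping time $T$ and an $\mathscr F_T$-measurable $I\in\{0,1\}$ such that $\Pr(I=1,\ X_1\in\cdot)=\lambda\varphi$ for every $Q\in\mathscr Q$. As noted in [7], repeating a marking rule until $I=0$ gives a scheme. The converse fails throughout the middle group.

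**Proposition 6.** *A convex hereditary class admits a marking rule if and only if $\beta=0$.*

**Proof.** If a null set $B$ carries the class, take $I=\mathbf 1\{X_1\notin B\}$. Conversely, given a marking rule, let $w_Q(x)$ be the probability that it stops with $I=1$ when $X_1=x$ and the later inputs have residual $Q$. Fix $Q_0\in\mathscr Q$. The set $B=\{w_{Q_0}=0\}$ is $\varphi$-null, by the definition of a marking rule.

For any $Q\in\mathscr Q$, put $Q'=(Q+Q_0)/2$. A scheme exists, so $Q'$ is carried by a $\varphi$-null set. Hence $w_{Q'}=0$ holds $Q'$-a.e., and therefore $Q$-a.e. Since $Q_0\ll Q'$, the equality $w_{Q'}(x)=0$ implies $w_{Q_0}(x)=0$. Thus $Q(B)=1$. $\square$

We finish with the black box of the introduction. Let $\mathscr Q_{\rm d}$ be the class of all discrete laws $Q=\sum_kq_k\delta_{y_k}$, with distinct $y_k$ and $q_k>0$. It is hereditary and convex, and has $\beta=1$. It is analytic, being a continuous image of the space of sequences of weights and locations.

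The class is detected by taking $N_2$ to be the diagonal, so the answer to the opening question is yes. Here $C(y)$ is just the set of entries of $y$. The scheme only compares observations for equality, needs no knowledge of $\varphi$, and has

$$M_n=\sum_kq_k(1-\rho q_k)^{n-1}. \tag{11}$$

For the fair coin and a finitely supported $Q$, we obtain $\Pr(T>n)\sim(2\pi n)^{-1/2}$. By Theorem 4, no scheme for $\mathscr Q_{\rm d}$ has a smaller constant.

The dependence on the weights is also of the best order. A scheme might have some particular atom locations built in, so the lower bound is stated for almost every placement of the atoms. Write $H(q)=\sum_kq_k\log(1/q_k)$.

**Theorem 7.** *Let $0<\alpha<1/2$.*

(a) *For every $Q\in\mathscr Q_{\rm d}$, the scheme just described satisfies*

$$ET^\alpha\le c_1\sum_kq_k^{1-\alpha},\qquad E\log T\le H(q)+c_2,$$

*where $c_1$ depends only on $\alpha$ and $\lambda$, and $c_2$ only on $\lambda$.*

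(b) *Fix any scheme for $\mathscr Q_{\rm d}$ and any weights $(q_k)$. For almost every sequence $(y_k)$ drawn independently from $\varphi$, we have $\Pr(T\le n\mid Z=y_k)\le e\,nq_k$ for all $n$ and $k$. Consequently*

$$ET^\alpha\ge\frac{e^{-\alpha}}{1+\alpha}\sum_kq_k^{1-\alpha},\qquad E\log T\ge H(q)-2 .$$

**Proof.** For (a), choose $k$ with probability $q_k$, and then let $G-1$ be geometric on $\{1,2,\ldots\}$ with parameter $\rho q_k$. By (11), $\Pr(G>n)=M_n$. Also $E(G\mid k)\le2/(\rho q_k)$. Let $\psi(t)$ be $t^\alpha$ or $\log t$. Summation by parts, (6) and Jensen's inequality give

$$E\psi(T)\le\sum_kq_k\,\psi\Bigl(\frac2{\rho q_k}\Bigr)+\sum_{n\ge1}\bigl(\psi(n+1)-\psi(n)\bigr)b_n .$$

The last series converges by (7). Since $\sum_kq_k^{1-\alpha}\ge1$, both bounds follow.

For (b), we first show that the output must have been observed twice. A similar necessity is proved in [18] for a different problem. Let the $Y_k$ and $\xi_i$ be independent with law $\varphi$. Independently of these, take i.i.d. labels $\ell_i$ equal to $0$ with probability $\lambda$ and to $k$ with probability $\rho q_k$. Put $X_i=\xi_i$ if $\ell_i=0$, and $X_i=Y_{\ell_i}$ otherwise. Given the $Y_k$, these are valid inputs. So almost surely $Z$ is one of the $Y_k$, and hence none of the $\xi_i$.

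Fix $n$ and $k$, and condition on $(\ell_1,\ldots,\ell_n)$. If the label $k$ is absent, then $Y_k$ is independent of $\mathscr F_n$, and $\{T=n,\ Z=Y_k\}$ is null. Suppose instead that it occurs exactly once, at position $i$. Changing $\ell_i$ to $0$ gives a label vector of positive probability with the same conditional law of $X_1,\ldots,X_n$. The event $\{T=n,\ Z=X_i\}$ is null under the new labels, and therefore under the old ones. By Fubini's theorem, for almost every $(y_k)$, the output a.s. occurs at least twice among $X_1,\ldots,X_T$.

Fix such a sequence. Then $T\ge2$ a.s., so we may take $n\ge2$. Let $Q'=(1-1/n)Q+\delta_{y_k}/n$ and $q'=Q'(\{y_k\})\ge\max(q_k,1/n)$. The density of $\lambda\varphi+\rho Q'$ with respect to $P$ is $q'/q_k$ at $y_k$, and at least $1-1/n$ elsewhere. The scheme is also exact for $Q'$, so

$$q'\ \ge\ (q'/q_k)^2(1-1/n)^{n-2}\,\Pr(T\le n,\ Z=y_k).$$

Thus $\Pr(T\le n,\ Z=y_k)\le e\,q_k^2/q'\le e\,nq_k^2$, which is the first claim. It says that, given $Z=y_k$, the variable $e\,q_kT$ stochastically dominates a uniform variable on $(0,1)$. Taking expectations and summing over $k$ gives the two lower bounds. $\square$

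**Remark 3.** Although $\varphi$ need not be known for $\mathscr Q_{\rm d}$, the weight $\lambda$ must be known exactly. Let $\lambda<\lambda'<1$. Apply Lemma 3 with $D=\delta_Y$, where $Y$ has law $\varphi$, and with $\varepsilon=(\lambda'-\lambda)/\rho$. On inputs from $\lambda'\varphi+(1-\lambda')Q$, any scheme for the weight $\lambda$ then runs forever with positive probability. So no scheme for $\mathscr Q_{\rm d}$ serves two different weights.

**Remark 4.** For laws of finite order, the heavy tail is due entirely to exactness. Run the construction of Theorem 1 with $(1-\varepsilon)\rho$ in place of $\rho$ in the definition of $R_n$. The argument for (5) bounds the output law by $Q/(1-\varepsilon)$, so it is within $\varepsilon$ of $Q$ in total variation. If $Q^r(N_r)=1$, Remark 1 gives $\Pr(T>n)\le\Pr(L_n<(1-\varepsilon)\rho n+r)$, which decays exponentially in $n$.
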